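# A Polylogarithmic Iteration Bound for Damped Affine Scaling on Planted Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the affine scaling algorithm of Vanderbei, Meketon, and Freedman finds the exact optimal basis of a random linear program with $n$ variables in $(\log n)^{O(1)}$ iterations, with probability tending to one. The constraint matrix is Gaussian, its number of rows is proportional to $n$, and a nondegenerate optimal solution is planted. The algorithm starts from the vector of all ones, uses one artificial variable and no corrector steps, and moves a fraction $(\log n)^{-C}$ of the way to the boundary. Steps confined to Dikin's ellipsoid require $\Omega(\sqrt n)$ iterations on the same problems. Constant step fractions are not covered.

**Key Words.** Linear programming, Affine scaling, Average-case analysis, Random matrices, Least squares.

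## 1. Introduction

Vanderbei, Meketon, and Freedman [17] tested their modification of Karmarkar's algorithm on dense random problems with $m$ constraints and $n$ variables. They fitted the iteration counts by about $7.39\,m^{-0.02}n^{0.17}$, against $0.72\,m^{0.95}n^{0.31}$ for the simplex method. This paper asks whether such slow growth can persist for large problems, all the way to the optimal vertex.

We show that it can. On Gaussian problems with a planted nondegenerate solution and $m$ proportional to $n$, their algorithm with step fraction $(\log n)^{-C}$ identifies the optimal basis in polylogarithmically many iterations, with high probability. The bound depends on their ratio test, which is what distinguishes their algorithm from those of Dikin [5] and Barnes [3].

The model is of the type introduced by Todd [14]. For such models Ye [18] obtained exact solutions by an interior method in $O(\sqrt n\log n)$ iterations with high probability; see also [2] and the smoothed analysis in [6]. We know of no earlier rigorous bound of order $o(\sqrt n)$ for solving these problems exactly by an interior method. Smaller counts were anticipated by one-step arguments, as in [13], that treat the subspace as freshly random at every iteration. In the worst case, a large class of primal-dual methods needs $\Omega(n^{1/3})$ iterations [15]. Affine scaling itself converges on every solvable problem for step fractions up to $2/3$ [16], can fail for the fraction $0.999$ [11], and has trajectories that pass near exponentially many vertices [12].

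We use the description of affine scaling trajectories as barrier paths (see [1]), Gordon's Gaussian inequalities [8], [9], and the leave-one-out idea from high-dimensional statistics [7], [10]. The main work is to control every component of the iterates while the number of undecided variables falls from $n$ to a power of $\log n$.

## 2. The Algorithm and the Random Problems

To minimize $c\cdot x$ subject to $Ax=b$, $x\ge0$, we follow Sections 2 and 3 of [17] and consider the enlarged problem

$$\min\ c\cdot x+M\tau\quad\text{subject to}\quad Ax+\tau(b-A\mathbf 1)=b,\quad x\ge0,\ \tau\ge0. \tag{1}$$

Denote its matrix, costs, and variables by $\hat A,\hat c,\hat x$, and put $D=\operatorname{diag}(\hat x)$. The algorithm starts at $\hat x=\mathbf 1$ and repeats, in exact arithmetic,

$$r=\hat c-\hat A^T(\hat AD^2\hat A^T)^{-1}\hat AD^2\hat c,\qquad h=\frac{\alpha}{\max_i\hat x_ir_i},\qquad \hat x\leftarrow\hat x-hD^2r. \tag{2}$$

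ASSUMPTIONS

1. *For a fixed $\eta>0$ we have $\eta n\le m\le(1-\eta)n$. The entries of the $m\times n$ matrix $A$ are independent standard Gaussians.*
2. *The indices are split into a set $B$ of size $m$ and its complement $N$. The numbers $z_1,\dots,z_n$ are uniform on $(0,1)$, independent of each other and of $A$. The vector $x^*$ equals $z$ on $B$ and $0$ on $N$. The vector $s^*$ equals $z$ on $N$ and $0$ on $B$.*
3. *We have $b=Ax^*$ and $c=s^*+A^Tw^*$, where $w^*$ is any vector, possibly random, with $\|w^*\|\le n$.*

Almost surely $x^*$ is the unique optimal solution and $B$ is the optimal basis.

THEOREM. *There is an absolute constant $C$ with the following property. Impose Assumptions 1–3, fix $Q\ge1$, and let $M=n^5$ and $n^{-1/2}\le\alpha\le(\log n)^{-C}$. With probability $1-O(1/\log n)$, the algorithm reaches within $(\log n)^C/\alpha$ iterations a point at which the objective of (1) is within $n^{-Q}$ of its optimal value and the $m$ largest components are exactly those indexed by $B$.*

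For $\alpha=(\log n)^{-C}$ the bound is $(\log n)^{2C}$. By testing the $m$ largest components for optimality at each iteration, we obtain an exact stopping rule.

Products, quotients, and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The columns of $A$ are $a_1,\dots,a_n$. The subscript $-i$ means that component $i$ is omitted. Put $\ell=\log n$. We write $f\lesssim g$ if $f\le\ell^{C'}g$ for an absolute constant $C'$ and all $n\ge n_0(\eta,Q)$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The hidden exponents never depend on $\alpha$, on $C$, or on the iteration number. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

We first rewrite the iteration. Let $L=\ker A$ and

$$v=\mathbf 1-x^*,\qquad p(\tau)=x^*+\tau v,\qquad q(t)=\mathbf 1+ts^*.$$

The equations in (1) say that $x\in p(\tau)+L$. On this set the objective equals

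$$b\cdot w^*+s^*\cdot x+\mu\tau,\qquad \mu=M+w^*\cdot Av. \tag{3}$$

W.o.p. we have $M/2\le\mu\le2M$. Then (1) is bounded, its optimality gap is $s^*\cdot x+\mu\tau$, and (2) is well defined by Proposition 1 of [17]. The reduced costs have the form $r=(s^*+\rho,\ \mu-v\cdot\rho)$ with $\rho\in L^\perp$. Hence

$$x^{k+1}=x^k(\mathbf 1-u^k),\qquad \tau_{k+1}=\tau_k(1-u_0^k),$$

where

$$u^k=h_kx^k(s^*+\rho^k),\qquad u_0^k=h_k\tau_k(\mu-v\cdot\rho^k),\qquad \max_{0\le j\le n}u_j^k=\alpha. \tag{4}$$

Since $1/x^{k+1}-1/x^k=h_k(s^*+\rho^k)+(u^k)^2/x^{k+1}$, we get

$$x^k\in p(\tau_k)+L,\qquad 1/x^k\in q(t_k)+e^k+L^\perp, \tag{5}$$

where

$$t_k=\sum_{l<k}h_l,\qquad e^k=\sum_{l<k}(u^l)^2/x^{l+1}.$$

For $0<\tau\le1$ and $t\ge0$, let $\bar x(\tau,t)$ minimize $q(t)\cdot x-\sum_j\log x_j$ on $p(\tau)+L$. It exists because $p,q>0$, and it is the unique positive solution of (5) with the error term removed. We call it the *continuous path*.

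## 3. Reference Scaling

In this section we introduce units, independent of $A$, in which all components of the iterates will turn out to be $\asymp1$.

By Chernoff's bound, with probability $1-O(1/\ell)$ we have $\min_i z_i\ge1/(n\ell)$ and

$$\tfrac12|I|\zeta\le\#\{i\in I:z_i\le\zeta\}\le2|I|\zeta\qquad\text{for } I\in\{B,N\},\ \ \ell^5/n\le\zeta\le1. \tag{6}$$

From now on such a vector $z$ is fixed. Put

$$T_{\min}=\ell^{10},\qquad T_{\rm mid}=n^2\ell^{-10},\qquad T_{\max}=n^{Q+4}.$$

Choose $n^{O(1)}$ *grid times* from $T_{\min}$ to $2T_{\max}$, including $T_{\rm mid}$, with consecutive ratios at most $1+n^{-3}$. Let $T(t)$ be the least grid time that is at least $t$, so that $T(t)\asymp1+t$. For a grid time $T$ define

$$\varepsilon=\max(T^{-1/2},\ell^5/n),\qquad \nu=n\varepsilon,\qquad \beta_i=\min(1,\varepsilon/z_i),$$

$$d_i=\max(z_i,\varepsilon)\quad(i\in B),\qquad d_i=\frac1{T\max(z_i,\varepsilon)}\quad(i\in N).$$

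One should think of $\nu\ge\ell^5$ as the number of variables still undecided at time $T$. By (6), $\sum\beta_i^2\le\sum\beta_i\lesssim\nu$. The vector $d$ is nonincreasing in $T$, the vector $Td$ is nondecreasing, and

$$1/T\le d\le1,\qquad ds^*\le1/T. \tag{7}$$

If $T\le T_{\rm mid}$, then $d=\varepsilon/\beta$ on $B$ and $d=\varepsilon\beta$ on $N$.

The spaces $\mathcal U=\{\xi/d:\xi\in L\}$ and $\mathcal V=\{d\sigma:\sigma\in L^\perp\}$ are orthogonal complements. We also need the norm

$$\|f\|_*=\min\{\|f_1\|_\infty+\|f_2\|/\sqrt\nu:\ f=f_1+f_2\}.$$

It satisfies $\|f\|_*\le\|f\|_\infty\le\sqrt\nu\|f\|_*$ and $\|fg\|_*\le\|f\|_*\|g\|_\infty$.

Since $L$ is uniformly distributed, we may couple $A$ with a standard Gaussian $(n-m)\times n$ matrix $\tilde A$ whose row space is $L$. The substitution

$$(A,\ L,\ B,\ N,\ d,\ \varepsilon)\ \longrightarrow\ (\tilde A,\ L^\perp,\ N,\ B,\ 1/d,\ 1/\varepsilon),$$

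with $\beta$ and $\nu$ unchanged, exchanges $\mathcal U$ and $\mathcal V$. It turns each of the next two propositions into a *dual* statement with the same proof.

For a set $\mathcal T$ let $\operatorname{rad}\mathcal T=\sup_{y\in\mathcal T}\|y\|$. Let $W(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}g\cdot y$ be its width, where $g$ is a standard Gaussian vector. If $G$ is a standard Gaussian matrix with $m'$ rows, then each of the following holds with probability at least $1-e^{-\zeta^2/2}$:

$$\inf_{y\in\mathcal T}\|Gy\|\ge R(\sqrt{m'-1}-\zeta)-W(\mathcal T)\quad\text{if }\|y\|=R\text{ on }\mathcal T, \tag{8}$$

$$\sup_{x\in\mathcal S,\,y\in\mathcal T}x\cdot Gy\le W(\mathcal S)\operatorname{rad}\mathcal T+W(\mathcal T)\operatorname{rad}\mathcal S+\zeta\operatorname{rad}\mathcal S\operatorname{rad}\mathcal T. \tag{9}$$

These are the inequalities of Gordon and of Chevet and Gordon [8], [9], combined with Gaussian concentration.

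PROPOSITION 1. *The following hold w.o.p. For every grid time $T\le T_{\rm mid}$, every index set $J$ with $|J|\le\nu/\ell^2$, and every $V=dA^Tw$,*

(a) $\varepsilon\|w\|\lesssim\|V_{J^c}\|_*$;

(b) $\varepsilon|a_i\cdot w|\lesssim\|V_{J^c}\|$ *for all $i$.*

*For every grid time and every $V\in\mathcal V$,*

(c) $\|V_N\|_1\lesssim\sqrt\nu\|V\|$, *and* $|V_i|\lesssim\|V_{-i}\|$ *for all $i\in N$.*

PROOF. Fix $T\le T_{\rm mid}$ and $J$. Each event below fails with probability at most $ne^{-\Omega(\nu)}$. There are $e^{O(\nu/\ell)}$ sets $J$, so a union bound applies. Put

$$S=\{i\in B\setminus J:\beta_i<1\},\qquad F=\{j\in N\setminus J:\beta_j\ge\ell^{-5}\}.$$

Let $H$ be the span of the columns in $S$, and let $m_0=m-|S|$ be its codimension. By (6), $m_0=\Theta(\nu)$ and $|F|=\Theta(\ell^5\nu)$. Let $(a_i^\dagger)_{i\in S}$ be the basis of $H$ dual to $(a_i)_{i\in S}$. Each $\|a_i^\dagger\|^{-2}$ is chi-square with $m_0+1$ degrees of freedom. We may therefore condition on the columns in $S$ and assume

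$$\|a_i^\dagger\|^2\le2/m_0\qquad(i\in S). \tag{10}$$

The component of $y=\varepsilon w$ in $H$ is $\sum_{S}\beta_iV_ia_i^\dagger$. Let $\mathcal C$ be the set of these sums with $\|V_S\|_*\le1$. Then

$$W(\mathcal C)\le\sum_S\beta_i\|a_i^\dagger\|+\sqrt\nu\Big(\sum_S\beta_i^2\|a_i^\dagger\|^2\Big)^{1/2}\lesssim\sqrt\nu.$$

The vectors of length $R$ in $H^\perp+\mathcal C$ form a set of width at most $R\sqrt{m_0}+W(\mathcal C)$. By (8) with $\zeta=\sqrt\nu$, they all satisfy $\|A_F^Ty\|\ge R\sqrt\nu-W(\mathcal C)$. On the other hand, $\|V_{S\cup F}\|_*\le1$ implies $\|A_F^Ty\|\le\ell^5\|V_F\|\lesssim\sqrt\nu$. For a suitable $R\lesssim1$, the convex set $\{y:\|V_{S\cup F}\|_*\le1\}$ thus contains the origin and no vector of length $R$. This proves (a).

It follows that the ellipsoid $\mathcal E=\{y:\|V_{S\cup F}\|\le1\}$ satisfies

$$\operatorname{rad}\mathcal E\lesssim\nu^{-1/2},\qquad W(\mathcal E)\le\sqrt{m_0}\operatorname{rad}\mathcal E+W(\mathcal C)/\sqrt\nu\lesssim1.$$

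It is independent of the columns outside $S\cup F$. For each such column, (9) with $\mathcal S=[-1,1]$ and $\zeta=\sqrt\nu$ gives (b). For $i\in S\cup F$, (b) holds because $d_i\gtrsim\varepsilon$.

Now take $J=\emptyset$ and apply (9) to $\mathcal E$ and the box $\prod_{j\in N\setminus F}[-\beta_j,\beta_j]$. The box has radius $\lesssim\sqrt\nu$ and width $\lesssim\nu$, so $\|V_{N\setminus F}\|_1\lesssim\sqrt\nu\|V\|$. The Cauchy–Schwarz inequality handles $F$. The second part of (c) follows from (b) with $J=\{i\}$.

Finally, increasing $T$ beyond $T_{\rm mid}$ leaves $\nu$ and $V_B$ unchanged and multiplies $V_N$ by a scalar less than one. This preserves (c). □

The next proposition provides a direction from $x^*$ into the interior.

PROPOSITION 2. *Fix a grid time $T\le T_{\rm mid}$, and numbers $f_j\in[0,d_j]$ for those $j\in N$ with $\beta_j<\ell^{-5}$. W.o.p. there is a $\xi\in L$ such that*

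- *$\xi_j=f_j$ for these $j$;*
- *$|\xi_j|\le\varepsilon/2$ for $j\in B$ with $\beta_j<1$;*
- *$\xi_j\asymp\varepsilon$ for all other $j$.*

*Given an index $i$ and $\theta\in\{0,\varepsilon\}$, the requirement on $\xi_i$ may be replaced by $\xi_i=\theta$.*

PROOF. Use the notation above, with $J=\emptyset$ or $J=\{i\}$. Extend $f$ by $0$ on $S$ and by $\varepsilon\ell^{-5}$ elsewhere, and reset $f_i=\theta$ if $J=\{i\}$. By (6) and $\nu\ge\ell^5$,

$$\|f\|^2=O(\varepsilon^2\nu\ell^{-5}).$$

Condition on the columns in $S$. The components in $H^\perp$ of the other columns form a standard Gaussian matrix $G$ with $m_0$ rows. Let $\phi$ be the shortest vector supported on $F$ with $G(f+\phi)=0$. W.o.p., $\|Gf\|\le2\sqrt{m_0}\|f\|$ and the least singular value of $G_F$ is at least $\sqrt{|F|}/2$. Hence $\|\phi\|=O(\ell^{-5/2}\|f\|)$.

Since $f$ is constant on $F$, the law of $\phi$ is invariant under orthogonal maps of $\mathbb R^F$ that fix $\mathbf 1$. Therefore, w.o.p.,

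$$\|\phi\|_\infty\le(1+\ell)\|\phi\|/\sqrt{|F|}=O(\varepsilon\ell^{-13/2}).$$

Put $\xi=f+\phi$ outside $S$ and $\xi_j=-a_j^\dagger\cdot A(f+\phi)$ for $j\in S$. Then $A\xi=0$. Given $G$, the vector $A(f+\phi)$ is $\|f+\phi\|$ times a standard Gaussian vector in $H$. By (10), w.o.p.,

$$|\xi_j|\le\ell\|f+\phi\|\sqrt{2/m_0}=O(\varepsilon\ell^{-3/2})\qquad(j\in S).\qquad\square$$

## 4. The Continuous Path

Let

$$\mathcal P=\{(\tau,t):\ 0\le t\le2T_{\max},\ \ 0<\tau\le1/(1+n^2t)\}.$$

At a point of $\mathcal P$ we use the scaling $d$ for $T=T(t)$. By (7),

$$0\le p/d\lesssim1,\qquad 0\le dq\lesssim1. \tag{11}$$

PROPOSITION 3. *W.o.p., $\bar x(\tau,t)\asymp d$ for all $(\tau,t)\in\mathcal P$.*

PROOF. We compare $\bar x$ with trial points $x^\circ\in p+L$ and $y^\circ\in q+L^\perp$. Capital letters denote scaled vectors, so $X=x/d$ and $Y=dy$. Suppose that $X,Y,X^\circ,Y^\circ$ are positive, $XY=\mathbf 1$, and $(X-X^\circ)\cdot(Y-Y^\circ)=0$. Expanding, and writing $R=\sqrt{X^\circ/Y^\circ}$, we find

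$$\sum_j\sqrt{X_j^\circ Y_j^\circ}\Big(\frac{X_j}{R_j}+\frac{R_j}{X_j}-2\Big)=\sum_j\Big(1-\sqrt{X_j^\circ Y_j^\circ}\Big)^2. \tag{12}$$

We work with one fixed $(\tau,t)$ until the last step.

*Trial points.* We claim that the trial points can be chosen with

$$X^\circ\asymp1,\qquad Y^\circ\asymp1,\qquad \|X^\circ-\mathbf 1\|^2+\|Y^\circ-\mathbf 1\|^2\lesssim\nu. \tag{13}$$

For $T\le T_{\rm mid}$, take $\xi\in L$ from Proposition 2 with $f_j=d_j$. Take $\sigma\in L^\perp$ from its dual, so that $\sigma_j=1/d_j-1$ for $j\in B$ with $\beta_j<\ell^{-5}$, $|\sigma_j|\le1/(2\varepsilon)$ for $j\in N$ with $\beta_j<1$, and $\sigma_j\asymp1/\varepsilon$ otherwise.

If $T_{\min}\le t\le T_{\rm mid}$, put $x^\circ=p+\xi$ and $y^\circ=q+\sigma$. Up to errors $O(n^{-2})$, we have $p/d=x^*/d$ and $dq=d+Tds^*$. Up to the same errors:

- $X_j^\circ=1$ where $\xi_j$ was prescribed, and $|X_j^\circ-1|\le\beta_j/2$ for $j\in B$ with $\beta_j<1$;
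- $Y_j^\circ=1$ where $\sigma_j$ was prescribed, and $|Y_j^\circ-1|\le(\frac12+\varepsilon)\beta_j$ for $j\in N$ with $\beta_j<1$.

There are $\lesssim\nu$ remaining components. They have $d_j\asymp\varepsilon$, so they are $\asymp1$ by (11). This gives (13).

If $t<T_{\min}$, put $x^\circ=p+\xi$ and $y^\circ=q+\sigma/T_{\min}\ge\frac12$. Here $d$, $x^\circ$, and $y^\circ$ are all $\asymp1$, and $\nu\gtrsim n$, so (13) holds.

If $t>T_{\rm mid}$, take $\xi$ and $\sigma$ for the grid time $T_{\rm mid}$, and put $x^\circ=p+(T_{\rm mid}/T)\xi$ and $y^\circ=q+\sigma$. The verification is as in the first case, using $z_j\ge1/(n\ell)\gtrsim\varepsilon$ when $\beta_j=1$. In this case $\nu=\ell^5$, so (12) and (13) already give $\bar x\asymp d$. We may therefore assume $T\le T_{\rm mid}$.

*Fixing one variable.* For an index $i$ and a number $\theta$, consider the system

$$\sum_{j\ne i}a_j(x_j-p_j)+\theta a_i=0,\qquad 1/x_j=q_j+a_j\cdot w>0\quad(j\ne i). \tag{14}$$

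These are the optimality conditions of a barrier problem. They have a unique solution $(x^\theta,w^\theta)$ whenever the first equation has a positive solution. Put $Y^\theta=1/X^\theta$. Subtracting two such systems gives

$$(\theta-\theta')\,a_i\cdot(w^\theta-w^{\theta'})=\sum_{j\ne i}X_j^\theta X_j^{\theta'}(Y_j^\theta-Y_j^{\theta'})^2\ge0. \tag{15}$$

Let $\theta\in\{0,\varepsilon\}$, and build $x^\circ$ from a vector $\xi$ with $\xi_i=\theta$. Then (14) is solvable, and (12) and (13) hold with index $i$ omitted. The right side of (12) is $\lesssim\nu$. Consequently there is a set $J_\theta$ of at most $\nu/(2\ell^2)$ indices, containing $i$, outside which

$$X^\theta_j\asymp1,\qquad\text{and}\qquad \sum_{j\notin J_\theta}(Y_j^\theta-1)^2\lesssim\nu.$$

Away from $i$ we have $dA^Tw^0=Y^0-dq$. Thus (11) and Proposition 1(a) give $\varepsilon\|w^0\|\lesssim1$. The vector $w^0$ does not depend on $a_i$, so w.o.p.

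$$|a_i\cdot w^0|\le\ell\|w^0\|\lesssim1/\varepsilon.$$

Next let $Z=\varepsilon a_i\cdot(w^\varepsilon-w^0)$. By (15) and Proposition 1(b) with $J=J_0\cup J_\varepsilon$,

$$Z\gtrsim\|(Y^\varepsilon-Y^0)_{J^c}\|^2\gtrsim Z^2.$$

Hence $|a_i\cdot w^\varepsilon|\lesssim1/\varepsilon$ as well.

The point $\bar x$ solves (14) with $\theta=\bar x_i-p_i$, and then $a_i\cdot w^\theta=1/\bar x_i-q_i$. By (15), $a_i\cdot w^\theta$ is nondecreasing in $\theta$. Also $\theta>\varepsilon$ implies $1/\bar x_i<1/\varepsilon$. So, for some $1\le\Lambda\lesssim1$,

$$1/\bar x_i\le q_i+\Lambda/\varepsilon,\qquad\text{and either }\ \bar x_i<p_i\ \text{ or }\ 1/\bar x_i\ge q_i-\Lambda/\varepsilon. \tag{16}$$

The dual argument exchanges $x$ with $1/x$ and $p$ with $q$. Its nonzero value of $\theta$ is $1/\varepsilon$ or $1/(\varepsilon T_{\min})$, and only $\theta\asymp1/\varepsilon$ is needed. It gives

$$\bar x_i\le p_i+\Lambda\varepsilon,\qquad\text{and either }\ 1/\bar x_i<q_i\ \text{ or }\ \bar x_i\ge p_i-\Lambda\varepsilon. \tag{17}$$

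Let $i\in N$. Since $d_i\le\varepsilon$, (11) and (16) give $\bar x_i\gtrsim d_i$. For the upper bound, note that $q_i\ge(1+t)z_i\gtrsim Tz_i$. If $q_i\ge2\Lambda/\varepsilon$, then $q_i\gtrsim1/d_i$, and (16) gives $\bar x_i\le\max(p_i,2/q_i)\lesssim d_i$. Otherwise $z_i\lesssim\varepsilon$, so $d_i\gtrsim\varepsilon$, and (17) gives $\bar x_i\lesssim d_i$. The case $i\in B$ is dual, using $p_i\ge z_i$.

*All parameters at once.* Take a union bound over $n^{O(1)}$ points that are $n^{-3}/T_{\max}$-dense in $\mathcal P$. Given $(\tau,t)$, let $(\tau',t')$ be a nearest such point and $x'=\bar x(\tau',t')$. The two scalings are comparable. Apply (12) with

$$x^\circ=x'+(\tau-\tau')v,\qquad y^\circ=1/x'+(t-t')s^*.$$

Both $x^\circ/x'$ and $y^\circ x'$ are $1+O(n^{-2})$, so the right side of (12) is at most one. Hence $\bar x(\tau,t)\asymp d$. □

## 5. Weighted Least Squares

Each iteration solves a least-squares problem whose weights depend on $A$. We now show that the solution has no unusually large component, provided that the data depend only weakly on each single column.

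A *sample* is a triple $(A,\tilde A,\mu)$ in which $\ker A$ is the row space of $\tilde A$. It determines the whole run of the algorithm. It is *good* if $M/2\le\mu\le2M$, both matrices retain full row rank when any column is deleted, and the conclusions of Proposition 1, its dual, and Proposition 3 hold. The random sample is good w.o.p.

Two samples are *neighbors at $i$* if either $i\in N$ and their matrices $A$ agree outside column $i$, or $i\in B$ and their matrices $\tilde A$ agree outside column $i$. A prime will mark quantities that belong to a neighbor. A grid time is fixed throughout this section.

PROPOSITION 4. *Consider two good samples that are neighbors at $i$. Let $U\in\mathcal U$, $V\in\mathcal V$, $U'\in\mathcal U'$, $V'\in\mathcal V'$, and let $\omega\asymp1$. Put $g=(U-U')+\omega(V-V')$. Then*

$$\|U-U'\|+\|V-V'\|\lesssim\|g\|+|U_i|+|U_i'|+|V_i|+|V_i'|.$$

PROOF. By duality we may take $i\in N$. Write $V=dA^Tw$ and $V'=dA'^Tw'$. From $A(dU)=A'(dU')=0$ we get

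$$\sum_{j\ne i}(U-U')_j(V-V')_j=-d_i(U_ia_i-U_i'a_i')\cdot(w-w').$$

By Proposition 1(c) for both samples, the right side has absolute value $\lesssim(|U_i|+|U_i'|)\|(V-V')_{-i}\|$. Multiply the definition of $g$ by $V-V'$ and sum over $j\ne i$. This gives $\|(V-V')_{-i}\|\lesssim\|g\|+|U_i|+|U_i'|$, and the result follows. □

For a vector-valued function $f$ on a set $\Sigma$ of good samples, define

$$[f]=\sup_\Sigma\|f\|_\infty+\sup_{\text{neighbors in }\Sigma}\|f-f'\|,\qquad [f]_\lambda=[f]+\lambda\sup_\Sigma\|f\|_*.$$

These quantities do not increase when $\Sigma$ shrinks. They satisfy

$$[f]\le[f]_\lambda\le(1+\lambda)[f],\qquad [fg]_\lambda\le[f]_\lambda[g].$$

Moreover, $[1/g]\lesssim1$ whenever $g\gtrsim1$ and $[g]\lesssim1$. All sets and functions below are semialgebraic, so the choices made in the next proof can be made measurably.

PROPOSITION 5. *Let $f$ and $\omega$ be functions on $\Sigma$ with $\omega\gtrsim1$ and $[\omega]\lesssim1$, and let $\lambda\ge1$. Write*

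$$f=U+\omega V,\qquad U\in\mathcal U,\quad V\in\mathcal V.$$

*After a set of probability at most $2n^2e^{-\lambda^2/2}$ is removed from $\Sigma$, we have $[U]_\lambda+[V]_\lambda\lesssim[f]_\lambda$.*

PROOF. We bound the three parts of $[\cdot]_\lambda$ in turn.

*The norm $\|\cdot\|_*$.* Let $I$ be empty or consist of one index in $N$. For any $g$ and any weights $\omega\asymp1$, let $V^g\in\mathcal V$ minimize $\sum_{j\notin I}\omega_j(V_j-g_j/\omega_j)^2$. We claim that

$$\|V^g_{I^c}\|_*\lesssim\|g\|_*. \tag{18}$$

The map $g\mapsto V^g$ is linear, and $\|V^g_{I^c}\|\lesssim\|g\|$. If $g$ is supported on $N$, the normal equations and Proposition 1(c) give

$$\sum_{j\notin I}\omega_j(V_j^g)^2=\sum_{j\notin I}g_jV_j^g\lesssim\sqrt\nu\|g\|_\infty\|V^g_{I^c}\|,$$

so that $\|V^g_{I^c}\|\lesssim\sqrt\nu\|g\|_\infty$. If $g$ is supported on $B$, the dual of Proposition 1(c) shows that $g/\omega$ is within distance $\lesssim\sqrt\nu\|g\|_\infty$ of $\mathcal V=\mathcal U^\perp$. By minimality, $\|(V^g-g/\omega)_{I^c}\|\lesssim\sqrt\nu\|g\|_\infty$. These three estimates prove (18). Taking $I=\emptyset$ and $g=f$, we obtain

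$$\|U\|_*+\|V\|_*\lesssim\|f\|_*. \tag{19}$$

*The largest component.* If $T>T_{\rm mid}$, then $\nu\lesssim1$ and (19) suffices. Otherwise fix $i\in N$. For each value of the columns $(a_j)_{j\ne i}$ that occurs in $\Sigma$, choose one sample of $\Sigma$ having those columns, and call its data $f'$ and $\omega'$. These data do not depend on $a_i$, and they belong to a neighbor of the actual sample. Put

$$K=\sum_{j\ne i}\omega_j'd_j^2a_ja_j^T,\qquad \pi_j=d_id_j\,a_i^TK^{-1}a_j\ \ (j\ne i),\qquad \kappa=d_i^2\,a_i^TK^{-1}a_i.$$

Write $V=dA^Tw$. The equation $A(dU)=0$ becomes

$$Kw=\sum_{j\ne i}d_ja_j\big(f_j-(\omega_j-\omega_j')V_j\big)+d_ia_i(f_i-\omega_iV_i).$$

Multiplying by $d_ia_i^TK^{-1}$ yields

$$(1+\kappa\omega_i)V_i=\kappa f_i+\pi\cdot f'+\pi\cdot(f-f')-\pi\cdot\big((\omega-\omega')V\big), \tag{20}$$

where the inner products omit index $i$.

The vector with components $\pi_j$ for $j\ne i$ and $\kappa$ at $i$ lies in $\mathcal V$, and $\sum_j\omega_j'\pi_j^2=\kappa$. Proposition 1(c) gives $\|\pi\|^2\lesssim\kappa\lesssim\|\pi\|$. Hence $\|\pi\|\lesssim1$.

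For any $g$ we have $\pi\cdot g=d_ia_i\cdot w^g$, where $w^g=K^{-1}\sum_{j\ne i}d_ja_jg_j$. The vector $dA^Tw^g$ is the minimizer in (18) for $I=\{i\}$ and the weights $\omega'$. By Proposition 1(a), $d_i\|w^g\|\lesssim\|g\|_*$.

If $g$ is $f'$ or a coordinate vector, then $w^g$ is independent of $a_i$. Except with probability $2ne^{-\lambda^2/2}$, we therefore have $|a_i\cdot w^g|\le\lambda\|w^g\|$ for all these $g$. Thus

$$|\pi\cdot f'|\lesssim\lambda\|f'\|_*,\qquad \|\pi\|_\infty\lesssim\lambda/\sqrt\nu.$$

The two bounds on $\pi$ imply $\|\pi V_{-i}\|\lesssim\lambda\|V\|_*$. Since $\|\omega-\omega'\|\lesssim1$, the last term of (20) is $\lesssim\lambda\|f\|_*$ in absolute value, by (19). As $\kappa\ge0$, we conclude that $|U_i|+|V_i|\lesssim[f]_\lambda$.

For $i\in B$, apply the dual argument to $f/\omega=V+U/\omega$. Then take a union bound over $i$.

*Differences between neighbors.* Apply Proposition 4 to the remaining samples, with $g=f-f'-(\omega-\omega')V'$. □

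## 6. Convergence

We first examine the artificial variable. It also supplies an upper bound on the step length.

PROPOSITION 6. *Consider a good sample, with $\alpha\le1/2$. Suppose that $t_k\le T_{\max}$, that $x^k\asymp d$ for the grid time $T(t_k)$, and that*

$$1+n^2t_k\le1/\tau_k\le1+4\mu t_k. \tag{21}$$

*Then $u_0^k>0$, $h_k\le10\alpha(1+t_k)$, and (21) holds for $k+1$.*

PROOF. Drop the index $k$, and let $P$ be the orthogonal projection onto $xL^\perp$. Feasibility of the step says that $u-\tau u_0v/x$ is orthogonal to this space. By (4), $hx\rho=P(\tau u_0v/x-hxs^*)$. Substituting into the formula for $u_0$, we get

$$\Gamma u_0=h\tau\big(\mu+(v/x)\cdot P(xs^*)\big),\qquad \Gamma=1+\tau^2\|P(v/x)\|^2.$$

By (7), $\|v/x\|\lesssim\sqrt n\,T$ and $\|xs^*\|\lesssim\sqrt n/T$. Since $\mu\ge n^5/2$ and $\tau(1+t)\le1$, it follows that

$$\tfrac12h\tau\mu\le\Gamma u_0\le2h\tau\mu,\qquad \Gamma\le1+n^2\tau(1+t)\le2n^2.$$

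Thus $0<u_0\le\alpha$. The increase in $1/\tau$ is $u_0/(\tau(1-u_0))$, which lies between $n^2h$ and $4\mu h$. Finally,

$$h\le\frac{2\alpha\Gamma}{\tau\mu}\le\frac{2\alpha}\mu\big(1+4\mu t+n^2(1+t)\big)\le10\alpha(1+t).\qquad\square$$

One obstacle remains. Changing a single column can alter the outcome of the ratio test, and hence every component of the next iterate. We therefore compare only runs that have nearly the same step lengths, and we pay for this by a union bound.

PROOF OF THE THEOREM. Let $d^k$ be the scaling for $T(t_k)$, and put

$$X^k=x^k/d^k,\qquad \bar X^k=\bar x(\tau_k,t_k)/d^k,\qquad \delta_k=u_0^k+\frac{h_k}{1+t_k},\qquad \lambda=\alpha^{-3/5}.$$

The *label* of iteration $k$ consists of $T(t_k)$ and the integer parts of $n^2T_{\max}t_k$ and $n^2T_{\max}\tau_k$. There are $n^{O(1)}$ labels with $(\tau_k,t_k)\in\mathcal P$. On a set of good samples sharing one such label, $p/d^k$ and $d^kq$ vary by at most $1/n$ in Euclidean norm. Apply Proposition 4 with

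$$U=\bar X^k-p/d^k,\qquad V=1/\bar X^k-d^kq,\qquad \omega=\bar X^k(\bar X^k)'.$$

Together with (11) and Proposition 3, it shows that on any such set

$$\bar X^k\asymp1,\qquad[\bar X^k]\lesssim1. \tag{22}$$

Let $\Sigma_0$ be the set of good samples. We will obtain $\Sigma_{k+1}$ from the samples of $\Sigma_k$ with $t_k\le T_{\max}$, by discarding a set of probability $n^{O(1)}e^{-\ell^2/2}$. A *cell* of $\Sigma_k$ is a class of samples with the same labels at iterations $0,\dots,k$. We prove by induction that on each cell (21) holds, that

$$[X^k-\bar X^k]_\lambda\le\alpha^{1/3}, \tag{23}$$

and that for $l<k$,

$$[u^l]\lesssim\alpha\lesssim\delta_l,\qquad h_l\le10\alpha(1+t_l). \tag{24}$$

The case $k=0$ holds because $x^0=\bar x(1,0)=\mathbf 1$. Each new instance of (24) will be derived from (21)–(23) alone, so its exponents do not grow with $k$.

These statements already limit the number of iterations. They give $t_k\le2T_{\max}$ and

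$$k\alpha\lesssim\sum_{l<k}\delta_l\le\log(1/\tau_k)+2\log(1+t_k)\lesssim1. \tag{25}$$

Hence $\Sigma_{k+1}$ has at most $\exp(\ell^{O(1)}/\alpha)$ cells. Since $\lambda^2=\alpha^{-6/5}$, for large $C$ we can apply Proposition 5 twice on every cell and discard no more than the permitted probability.

Now suppose $t_k\le T_{\max}$. For large $C$, (22) and (23) imply $X^k\asymp1$ and $[X^k]\lesssim1$. Proposition 6 gives (21) for $k+1$, the bound on $h_k$, and $\delta_k\le11\alpha$. In particular $(\tau_{k+1},t_{k+1})\in\mathcal P$.

*The step from the continuous path.* Write $d,X,\bar X$ for $d^k,X^k,\bar X^k$. Put $\Delta p=-\tau_ku_0^kv$ and $\Delta q=h_ks^*$. Define $\bar Z$ by

$$\bar Z-\Delta p/d\in\mathcal U,\qquad \bar Z/\bar X^2+d\Delta q\in\mathcal V. \tag{26}$$

Thus $\bar Z-\Delta p/d$ is the vector $U$ of Proposition 5 for $\omega=\bar X^2$ and $f=-\Delta p/d-\bar X^2d\Delta q$.

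For this step, group the samples by their labels at iterations $k$ and $k+1$ only. On each group, (7), (21), and (22) give $[f]\lesssim\delta_k+1/n$, where $\delta_k$ may be evaluated at any sample of the group. There are only $n^{O(1)}$ groups, so we can use Proposition 5 with $\ell$ in place of $\lambda$. We obtain

$$[\bar Z]\lesssim\delta_k+1/n.$$

*The actual step.* By (4) and (5), $Z=(x^{k+1}-x^k)/d$ satisfies (26) with $X$ in place of $\bar X$. Therefore

$$(Z-\bar Z)+X^2\Big(\frac{\bar Z}{\bar X^2}-\frac Z{X^2}\Big)=(X-\bar X)\,\frac{X+\bar X}{\bar X^2}\,\bar Z$$

is a decomposition as in Proposition 5, with $\omega=X^2$. By (23), the right side has $[\cdot]_\lambda\lesssim[\bar Z]$ on each new cell. The proposition gives $[Z]\lesssim\delta_k+1/n$. Since $u^k=-Z/X$,

$$[u^k]\lesssim\delta_k+1/n\lesssim\alpha.$$

The ratio test in (4) now implies $\alpha\lesssim\delta_k+1/n$. As $\alpha\ge n^{-1/2}$, this proves (24) for $l=k$.

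*The accumulated error.* The vector $X^{k+1}=X^k(\mathbf 1-u^k)d^k/d^{k+1}$ satisfies $X^{k+1}\asymp1$ and $[X^{k+1}]\lesssim1$. The scaled error in (5) is

$$E=d^{k+1}e^{k+1}=\sum_{l\le k}\frac{d^{k+1}}{d^l}\,\frac{(u^l)^2}{X^l(\mathbf 1-u^l)}.$$

The factors $d^{k+1}/d^l$ are constant on a cell and at most one. By (24) and (25), $[E]\lesssim(k+1)\alpha^2\lesssim\alpha$.

Now let $X$ and $\bar X$ refer to iteration $k+1$. By (5),

$$(X-\bar X)+X\bar X\Big(\frac1X-\frac1{\bar X}-E\Big)=-X\bar XE$$

is again a decomposition as in Proposition 5, with $\omega=X\bar X$. It gives

$$[X-\bar X]_\lambda\lesssim\lambda\alpha=\alpha^{2/5}.$$

For large $C$ this implies (23) for $k+1$, which completes the induction.

By (25), $\Sigma_k$ is empty once $k>\ell^C/\alpha$. So, w.o.p., the sample lies in some $\Sigma_k$ with $t_k>T_{\max}$ and $k\le\ell^C/\alpha$. At that iteration $x^k\asymp d^k$. By (3), (7), and (21), the optimality gap is

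$$s^*\cdot x^k+\mu\tau_k\lesssim n^3/T_{\max}=n^{-Q-1}.$$

Moreover, $x_i^k\gtrsim1/n$ for $i\in B$, whereas $\tau_k$ and all $x_j^k$ with $j\in N$ are $\lesssim n/T_{\max}\le n^{-4}$. The remaining failure probability is that of the conditions on $z$, which is $O(1/\ell)$. □

## 7. Comparison with Other Methods

Dikin [5] and Barnes [3] use the direction in (2), but restrict the step by $\|(x^{k+1}-x^k)/x^k\|\le1$. No method with that restriction can match the theorem.

PROPOSITION 7. *Impose Assumptions 1–3 and let $M=n^5$. With probability tending to one, every sequence of interior feasible points of (1) that starts at $\mathbf 1$ and obeys this restriction needs $\Omega(\sqrt n)$ steps to bring the optimality gap below one.*

PROOF. By (3), the gap is at least $\Phi=\sum_{j\in N}z_j\min(x_j,1)$. By (6), $\Phi$ is initially at least $\eta n/8$. A step $x\mapsto x(\mathbf 1-u)$ lowers $\Phi$ by at most $\|u\|_1\le\sqrt n\|u\|\le\sqrt n$. □

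The simplex method, started from an artificial basis as in [17], must bring in every column of $B$. Table 1 collects the three bounds.

**Table 1.** Iteration counts under Assumptions 1–3, with high probability.

| Method | Iterations |
|---|---|
| Simplex method from an artificial basis, any pivot rule | at least $m$ |
| Affine scaling with steps inside Dikin's ellipsoid | $\Omega(\sqrt n)$ |
| Affine scaling with the ratio test, $\alpha=(\log n)^{-C}$ | at most $(\log n)^{2C}$ |

With the dense operation counts of [17], namely order $mn$ per pivot and $m^2n$ per least-squares problem, the total work of (2) is within a polylogarithmic factor of that of a simplex run that wastes no pivot. Linear systems can also be solved in arithmetic depth $O(\log^2n)$ [4]. Hence these random problems are solved exactly, with high probability, in polylogarithmic parallel time with polynomially many processors and unit-cost arithmetic and comparisons.

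The theorem does not account for the experiments of [17] in full. We have not optimized the exponent $C$, and the bound says nothing about problems of the size tested there. Those experiments also used uniform matrices, no planted optimum, and $\alpha=0.97$. Our proof needs a small $\alpha$ to recover (23) after each step. Whether a polylogarithmic bound for exact solution holds with a constant step fraction remains open.
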